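# Dilworth Truncation with Nearly Quadratic Oracle Complexity: A Randomized Weakly Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an intersecting submodular function on $n$ elements whose values are integers of absolute value at most $M$. Its Dilworth truncation is usually computed by $n$ successive submodular function minimizations, at a total of $\tilde O(n^3)$ function evaluations. We give a randomized algorithm that finds an optimal partition, and the extreme base for any given ordering, with $\tilde O(n^2\log^2 nM)$ evaluations. One more factor of $\log nM$ yields the whole principal sequence of partitions. Already for $M=2n$ every randomized algorithm needs $\Omega(n^2)$ evaluations. For polynomially bounded values this determines the oracle complexity of these problems up to polylogarithmic factors.

*Keywords:* Dilworth truncation, intersecting submodular functions, base polyhedra, principal sequence of partitions

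*2020 MSC:* 90C27, 52B40, 68W20, 68Q25

## 1. Introduction

Submodular function minimization (SFM) on $n$ elements can be done with a nearly quadratic number of function evaluations. Lee, Sidford, and Wong [14] achieved this in weakly polynomial time, and Ene and Nguyen [8] recently did so in strongly polynomial time. These methods reach the base polyhedron through the greedy algorithm, which computes an extreme base from $n$ function values. So do the rescaling algorithm of Dadush, Végh, and Zambelli [5] and Fujishige's adaptation [12] of Chubanov's LP algorithm. The last two also use *enlargement*, which adds a constant $\alpha\ge0$ to the values on nonempty proper subsets and preserves submodularity.

This paper concerns the opposite direction. When a positive constant is subtracted from the values on nonempty sets, the submodular inequality is guaranteed only for pairs of sets that intersect. Such a function still defines a submodular polyhedron, but the rank function is now the *Dilworth truncation*, a minimum over partitions. It underlies the strength of networks [4], the principal sequence of partitions [20], and their uses in clustering [19] and information theory [6]. Here the greedy algorithm has to solve one SFM problem for each coordinate. To our knowledge, the best methods for general functions solve $n$ such problems [10, 20, 22], or $n$ parametric ones for the principal sequence [6]. With [8] the truncation thus takes $\tilde O(n^3)$ evaluations.

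We remove this factor of $n$ in the weakly polynomial setting. Suppose that the values are integers of absolute value at most $M$, and put $L=\lceil\log_2 nM\rceil$. The notation $\tilde O$ hides powers of $\log(nL)$. We prove the following.

1. A randomized algorithm computes the Dilworth truncation, an optimal partition, and the extreme base for a given ordering with $\tilde O(n^2L^2)$ evaluations. It computes the principal sequence of partitions with $\tilde O(n^2L^3)$ evaluations (Theorem 11).
2. Every randomized algorithm for the truncation needs $\frac13\binom n2$ evaluations, even when $M=2n$ (Theorem 12).

The $n$ problems of the classical method depend on one another, and we do not solve them. Instead we raise a feasible vector by scaling. Each step must cover, at small total value, the sets that could block the raise. We find such a cover through many small SFM problems whose squared sizes have a nearly quadratic sum.

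Several ingredients come from earlier work. A modular penalty that keeps minimizers small, combined with divide and conquer over terminals, is the *shrink-wrapping* technique of Quanrud [21] for approximate directed minimum cuts; see also [1, 17]. Lemma 5 is a two-dimensional version of it. Total size bounds for SFM calls were obtained for minimizing symmetric functions in [2, 18], and exact directed minimum cut has been reduced to maximum flows of nearly linear total size in [9]. We also use sampling in the manner of Clarkson [3], region growing [15], merging in rounds as in Borůvka's algorithm, and a bisection like Tarjan's [23]. The lower bound adapts the hidden pair of Graur, Pollner, Ramaswamy, and Weinberg [13].

## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge2$ elements. For $X\subseteq V$ let $\chi_X$ be its characteristic vector, and for $x\in\mathbb R^V$ write $x(X)=\sum_{v\in X}x(v)$. All set functions vanish on $\emptyset$. In particular, $f-\mu$ for a number $\mu$ means that $\mu$ is subtracted on nonempty sets only. For a family $\mathcal F$ of sets put $f(\mathcal F)=\sum_{X\in\mathcal F}f(X)$.

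A function $f:2^V\to\mathbb R$ is *intersecting submodular* if

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad\text{whenever }X\cap Y\ne\emptyset. \tag{1}$$

If such a function is nonnegative, then

$$f(X\cup Y)\le f(X)+f(Y)\qquad\text{whenever }X\cap Y\neq\emptyset. \tag{2}$$

The *Dilworth truncation* of $f$ is

$$\hat f(X)=\min\{f(\Pi)\mid \Pi\text{ is a partition of }X\},$$

and a partition attaining the minimum is called *optimal*. Put

$$\mathrm P(f)=\{x\in\mathbb R^V\mid x(X)\le f(X)\text{ for all }X\subseteq V\},\qquad \mathrm B(\hat f)=\{x\in \mathrm P(\hat f)\mid x(V)=\hat f(V)\}.$$

**Proposition 1** ([7, 16]; see [11] and [22, Chapter 48]). *If $f$ is intersecting submodular, then $\hat f$ is submodular and $\mathrm P(\hat f)=\mathrm P(f)$. For an ordering $v_1,\dots,v_n$ of $V$ put $V_i=\{v_1,\dots,v_i\}$. Then $x(v_i)=\hat f(V_i)-\hat f(V_{i-1})$ defines an extreme point $x$ of $\mathrm B(\hat f)$. It maximizes $\sum_v c(v)x(v)$ over $\mathrm P(f)$ whenever $c(v_1)\ge\dots\ge c(v_n)\ge0$.*

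From now on $f$ is an integer-valued intersecting submodular function given by an evaluation oracle, and an integer $M\ge1$ with $|f|\le M$ is known. We fix

$$L=\lceil\log_2nM\rceil,\qquad \ell=\lceil c_0\log_2(nL)\rceil,$$

where $c_0$ is a sufficiently large absolute constant.

An *SFM call of size $s\geq1$* asks for a minimizer of a submodular function on at most $s$ elements. In all our calls, a value of this function is obtained from one value of $f$ by $O(n)$ arithmetic operations. The *cost* of a computation is the sum of the squared sizes of its SFM calls plus the number of its other evaluations. We treat the calls as exact until Theorem 11, where we implement them as follows.

**Proposition 2** ([8, Theorem 1]). *A randomized algorithm minimizes a submodular function on $s$ elements, with high probability, using $O(s^2\log s)$ evaluations and $O(s^3\log^{O(1)}s)$ further arithmetic operations.*

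Let $h$ be a nonnegative intersecting submodular function on a set $E$. For a nonempty $A\subseteq E$ and $w\in\mathbb R^E_{\ge0}$ define

$$C(A,w)=\text{the maximal minimizer of }h(Y)-w(Y)\text{ over }A\subseteq Y\subseteq E.$$

The objective is submodular on this interval, so $C(A,w)$ is well defined. If a superset $Y$ of $C(A,w)$ is known, one SFM call of size $|Y|$ finds it. Indeed, our objectives take values in $\eta\mathbb Z$ for a known $\eta=2^{-O(L)}$, and subtracting $\eta/(n+1)$ per element makes the maximal minimizer the only one.

Also define

$$\phi(A)=\min\{h(Y)\mid A\subseteq Y\subseteq E\},\qquad d(u\mid A)=\phi(A\cup\{u\})-\phi(A).$$

The function $\phi$ is monotone and inherits (1) from $h$. Hence $d(u\mid A)$ is nonnegative and does not increase when $A$ grows.

**Lemma 3.** *Put $C=C(A,w)$.*

- (a) *If $A\subseteq A'$ and $w\le w'$, then $C\subseteq C(A',w')$.*
- (b) *If $A\subseteq Y$, then $h(C)\le h(Y)+w(E)$.*
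- (c) *If $A\subseteq Y$, then $h(Y\cup C)\le h(Y)+w(C\setminus Y)$.*
- (d) *If $d(u\mid A)\le w(u)$, then $u\in C$.*

PROOF: Part (b) follows from the optimality of $C$. If $A\subseteq Y$, then $C\cap Y$ contains $A$, so (1) and optimality give

$$h(Y\cup C)-h(Y)\le h(C)-h(C\cap Y)\le w(C\setminus Y).$$

This is (c). Applying (c) to $Y=C(A',w')$ shows that $Y\cup C$ is a minimizer for $(A',w')$, which proves (a).

For (d), suppose that $u\notin C$. Since $w\ge0$, we have $\phi(C)=h(C)$. Since $d(u\mid C)\le w(u)$, some $Y\supseteq C\cup\{u\}$ has $h(Y)\le h(C)+w(u)$. Then $Y$ is a minimizer larger than $C$, a contradiction. $\square$

## 3. Growing Sets by Small Minimizations

In this section and the next we are given:

- a nonnegative intersecting submodular function $g$ on a set $E$, with $g\le G$, where $G\ge2$ is a power of two;
- weights $\omega:E\to\mathbb Z_{>0}$ with $N=\omega(E)\le2^{\ell-1}$;
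- a number $k\in\{1,2,4,\dots\}$ with $k<2N$.

A *random element* is an element $v\in E$ drawn with probability $\omega(v)/N$. We use the parameters

$$\gamma=20\ell,\qquad \rho=80\ell^5,\qquad\beta=160\ell^6,\qquad s_j=2^jk.$$

A nonempty set $S\subseteq E$ is *stable* if

$$g(S)-g(Y)\le\omega(S\setminus Y)\qquad\text{for all }Y\subseteq S,$$

including $Y=\emptyset$. A stable set with $k/2<\omega(S)\le k$ is called a *target*. We want a family of small total $g$-value whose union contains any fixed target with high probability.

For a scale $\sigma\ge1$ put

$$h_\sigma(X)=g(X)/\sigma+\omega(X).$$

Then $|X|\le\omega(X)\le h_\sigma(X)\le 2h_{2\sigma}(X)$. We write $h=h_\sigma$ when the scale is fixed, and $C$, $\phi$, $d$ refer to this $h$. By stability and (1), every target $S$ satisfies

$$h(S)\le2k,\qquad h(Y\cup S)\le h(Y)+2\omega(S\setminus Y)\quad\text{if }Y\cap S\ne\emptyset. \tag{3}$$

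Taking a set $Y$ that attains $\phi(A)$, we obtain

$$\phi(A\cup S)-\phi(A)\le2\omega(S\setminus A)\qquad\text{if }A\cap S\ne\emptyset. \tag{4}$$

We first show how a set that meets a target can be enlarged until it contains the target. Fix a *width* $s=s_j\le N$, and put $\kappa=\log_2k\le\ell-1$.

For $0\le i\le\kappa$, a *round of type $i$* draws $q=\lceil N/s\rceil$ vectors $w_1,\dots,w_q$. Each is the sum of $s/2^i$ vectors $\gamma2^i\chi_{\{v\}}$, where all the $v$ are independent random elements. Thus

$$w_b(E)=\gamma s,\qquad \sum_{b=1}^q w_b(E)\le2\gamma N. \tag{5}$$

Applied to a nonempty set $Z$, the round replaces $Z$ by $\bigcup_{b}C(Z,w_b)$. A *pass* consists of rounds of types $\kappa,\kappa-1,\dots,0$, in this order. A *stage* consists of $2\ell$ passes.

**Lemma 4.** *Let $S$ be a target, and let $Z$ meet $S$. With probability at least $1-2^{-\ell}$, a stage applied to $Z$ produces a superset of $S$.*

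PROOF: We show that a pass reduces the expectation of $\omega(S\setminus Z)$ by a factor of at least two. After $2\ell$ passes the expectation is then at most $k2^{-2\ell}\le2^{-\ell}$, and the lemma follows since $\omega\ge1$.

Put $X=S\setminus Z$ and $r=\omega(X)$. Let $Z_i$ be the set just before the round of type $i$, and define

$$X_i=\{u\in X\mid d(u\mid Z_i)\le\gamma2^i\}.$$

By (4) we have $X_\kappa=X$. By Lemma 3(d), every element of $X_i$ drawn in the round of type $i$ belongs to the resulting set.

Let $i\ge1$, and condition on the earlier rounds. This round draws $m\ge N/2^i$ random elements. Let $B_a$ consist of those among the first $a$ draws that lie in $X_i$, and put

$$e_a=\mathbb E\sum_{u\in X_i}\frac{\omega(u)}N\,d(u\mid Z_i\cup B_a).$$

The numbers $e_a$ are nonincreasing. For $a<m$, the number $e_a$ is the expectation of $\phi(Z_i\cup B_{a+1})-\phi(Z_i\cup B_a)$. Hence (4) gives $e_0+\dots+e_{m-1}\le2r$, and so $e_m\le2r/m$. Since $Z_{i-1}\supseteq Z_i\cup B_m$, we get

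$$\mathbb E\sum_{u\in X_i}\omega(u)\,d(u\mid Z_{i-1})\le Ne_m\le2^{i+1}r.$$

Every $u\in X_i\setminus X_{i-1}$ has $d(u\mid Z_{i-1})>\gamma2^{i-1}$. Therefore $\mathbb E\,\omega(X_i\setminus X_{i-1})\le4r/\gamma$. Summing over $i$ yields

$$\mathbb E\,\omega(X_0)\ge(1-4\kappa/\gamma)\,r\ge\tfrac45r.$$

The round of type $0$ makes at least $N$ draws, so it draws each element of $X_0$ with probability at least $1-1/e$. The claim follows from $\frac45(1-1/e)>\frac12$. $\square$

We shall apply each round to many sets at once. This is affordable when the sets are joined by a hierarchy of sets of small value.

Let $J$ be the largest integer $j\ge0$ with $\beta s_j\le N/2$, and put $J=0$ if there is none. Then

$$J\le\ell-1,\qquad s_J\le2N,\qquad N<4\beta s_J. \tag{6}$$

Let $T\subseteq E$ be a set, whose elements we call *terminals*. A *hierarchy on $T$ at scale $\sigma$* is a sequence $\mathcal H_0,\dots,\mathcal H_J$ of partitions of $T$, each refining the next, together with a set $A_K\supseteq K$ for each class $K$ of each partition, such that

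$$|\mathcal H_j|\le5\ell N/s_j,\qquad h_\sigma(A_K)\le\beta s_j\quad(K\in\mathcal H_j). \tag{7}$$

**Lemma 5.** *Suppose that a hierarchy at scale $2\sigma$ is given. Let $h=h_\sigma$ and $0\le j\le J$. Let $Z_1,\dots,Z_p$ be sets, where $p\le5\ell N/s_j$, each containing a terminal and each contained in a set of $h$-value at most $2\beta s_j$. Let $w_1,\dots,w_q$ be nonnegative vectors, where $q\le\lceil N/s_j\rceil$, with $w_b(E)\le\gamma s_j$. Then all the sets $C(Z_a,w_b)$ can be computed at total cost $N^2\ell^{O(1)}$.*

PROOF: Choose a terminal $t_a\in Z_a$ for each $a$. Order the indices $a$ so that, for each class of each $\mathcal H_i$, the indices with $t_a$ in that class are consecutive. This is possible because the partitions are nested.

Fix a level $i$ with $j\le i\le J$. Cut the list of indices $a$ into consecutive segments of length $2^{i-j}$, the last one possibly shorter. Cut it also wherever the class of $t_a$ in $\mathcal H_i$ changes. Call the pieces *row batches*. Cut $1,\dots,q$ into segments of length $2^{i-j}$, called *column batches*. By (6) and (7), there are at most $12\ell N/s_i$ row batches and at most $3N/s_i$ column batches. The batches of level $i$ refine those of level $i+1$, and those of level $j$ are singletons.

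For a row batch $I$ and a column batch $I'$ define

$$C_{I,I'}=C\Big(\bigcup_{a\in I}Z_a,\ \sum_{b\in I'}w_b\Big).$$

The terminals $t_a$ with $a\in I$ lie in one class $K\in\mathcal H_i$, and $h(A_K)\le2\beta s_i$. For each $a\in I$, take a superset of $Z_a$ of value at most $2\beta s_j$. Each of these supersets meets $A_K$, so by (2) their union with $A_K$ has value at most $4\beta s_i$. Lemma 3(b) now gives

$$|C_{I,I'}|\le h(C_{I,I'})\le4\beta s_i+\gamma s_i\le5\beta s_i.$$

Compute these sets for $i=J,J-1,\dots,j$. At level $J$ we minimize over $E$, which has fewer than $4\beta s_J$ elements. At a lower level, Lemma 3(a) shows that $C_{I,I'}$ lies in the set already computed for the two batches containing $I$ and $I'$. Thus every call at level $i$ has size at most $10\beta s_i$, and the level has cost at most

$$\frac{12\ell N}{s_i}\cdot\frac{3N}{s_i}\cdot(10\beta s_i)^2=3600\,\ell\beta^2N^2.$$

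There are at most $\ell$ levels. $\square$

## 4. Covering Stable Sets

At a very large scale a hierarchy is easy to write down. We halve the scale repeatedly, using each hierarchy to build the next one. A set whose value grows little is passed to a recursive call. Sets whose values grow much must overlap, and their unions form the new hierarchy.

In the algorithm, a *group* is a pair $(K,A)$ in which $K$ is a nonempty set of terminals and $K\subseteq A\subseteq E$. Recursive calls use the restrictions of $g$ and $\omega$. They keep $k$, $G$, and $\ell$, and have their own $N$ and $J$.

---

**Algorithm Cover$(E,k)$**

**Input:** $g$, $\omega$, and $k$ as in Section 3, except that $k\ge2N$ is allowed.

**Output:** a family of nonempty subsets of $E$.

---

**(0)** If $k\ge2N$, return the empty family. Otherwise draw $\lceil2\ell N/k\rceil$ random elements, and let $T$ be the set of those of weight at most $k$. Order $T$ arbitrarily. Let $\mathcal H_j$ consist of consecutive segments $K$ of length $2^j$, with $A_K=K$. Put $D\leftarrow\emptyset$ and $\mathcal R\leftarrow\emptyset$.

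**(1)** For $\sigma=G/2,G/4,\dots,1$, do (i)–(iii) with $h=h_\sigma$.

**(i)** For each $t\in T$ compute $A=C(\{t\},\mathbf 0)$. If $h(A)\le2k$, make $(\{t\},A)$ a group of level $0$.

**(ii)** For $j=0,\dots,J-1$, do the following with the groups of level $j$.

- *Grow.* Apply $\ell^2$ stages of width $s_j$ to the set $A$ of every group $(K,A)$, using the same random vectors for all groups. In each round, first compute the sets $C(Z,w_b)$ for the current set $Z$, and then add them to $Z$ one at a time. As soon as $h(Z)>h(A)+\rho s_j$, stop this group and call it *heavy*. A group that is never stopped is *light*.
- *Retire.* Treat the light groups one after another. Let $Z^i$ be the set of the group after $i$ stages. If $Z^0\not\subseteq D$, choose $i<\ell^2$ with
$$\omega(Z^{i+1}\setminus D)\le(1+1/\ell)\,\omega(Z^i\setminus D). \tag{8}$$
Add $Z^{i+1}\setminus D$ to $\mathcal R$, and then put $D\leftarrow D\cup Z^i$.
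- *Merge.* Find a maximal matching among the heavy groups, where two groups may be matched if their final sets $Z,Z'$ intersect. Each matched pair gives a group $(K\cup K',Z\cup Z')$ of level $j+1$. Each unmatched heavy group gives a group $(K,Z)$ of level $j+1$.

**(iii)** Let $T$ be the set of terminals in the groups of level $J$. For each $j$, let $\mathcal H_j$ consist of the sets $K\subseteq T$ for which $(K,A)$ is a group of level $j$, and put $A_K=A$.

**(2)** Return the sets $C(A_K,2\omega)$ for $K\in\mathcal H_J$, computed for $h_1$, together with the outputs of Cover$(R,k)$ for all $R\in\mathcal R$.

---

An index satisfying (8) exists, because $\omega(Z^0\setminus D)\ge1$ and $(1+1/\ell)^{\ell^2}\ge2^\ell>N$.

**Lemma 6.** *The following statements hold for every outcome of the random choices.*

- (a) *Step (0) gives a hierarchy at scale $G$, and Step (1)(iii) gives one at scale $\sigma$.*
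- (b) *Every $R\in\mathcal R$ has $\omega(R)\le N/4$, and $\sum_{R\in\mathcal R}\omega(R)\le(1+1/\ell)N$.*
- (c) *Apart from its recursive calls, the algorithm has cost $N^2\ell^{O(1)}\log G$.*

PROOF: Since $k<2N$, we have $|T|\le4\ell N/k$. In Step (0) this gives $|\mathcal H_j|\le4\ell N/s_j+1\le5\ell N/s_j$. Each class $K\in\mathcal H_j$ has $h_G(K)\le1+s_j$. So (7) holds at scale $G$.

Now fix $\sigma$. We show by induction on $j$ that there are at most $(4\ell+j)N/s_j$ groups of level $j$, and that each of them satisfies

$$h(A)\le(2+2\rho j)s_j. \tag{9}$$

Both assertions hold for $j=0$. At level $j<J$ there are at most $2\ell^4$ rounds. By (5), the sum $\bar w$ of all their vectors has

$$\bar w(E)\le2\ell^4\cdot2\gamma N=\rho N.$$

By Lemma 3(c), adding one of the computed sets to $Z$ increases $h(Z)$ by at most the $w_b$-weight of the new elements. This has two consequences. First, one addition increases $h(Z)$ by at most $\gamma s_j\le\rho s_j$. Hence throughout the growth

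$$h(Z)\le h(A)+2\rho s_j\le(2+2\rho(j+1))s_j\le\beta s_j. \tag{10}$$

Second, $h(Z)-h(A)\le\bar w(Z)$, since each element is added only once. Hence every heavy group has $\bar w(Z)>\rho s_j$.

The final sets of the unmatched heavy groups are pairwise disjoint, so there are at most $N/s_j$ of them. The number of groups of level $j+1$ is therefore at most

$$\frac12\Big(\frac{(4\ell+j)N}{s_j}+\frac N{s_j}\Big)=\frac{(4\ell+j+1)N}{s_{j+1}}.$$

Inequality (9) for level $j+1$ follows from (10) and (2). The partitions in Step (1)(iii) are nested by construction. As $J\le\ell-1$, they satisfy (7), which proves (a).

A set $R$ created at level $j<J$ has $\omega(R)\le\beta s_j\le N/4$, by (10) and the choice of $J$. By (8), its weight is at most $1+1/\ell$ times the simultaneous increase of $\omega(D)$. This proves (b).

For (c), apply Lemma 5 with the hierarchy from scale $2\sigma$. It applies to Step (1)(i) with $j=0$, because each terminal lies in a set $A_K$ with $K\in\mathcal H_0$. It applies to every round by (10). There are at most $2\ell^5+1$ applications for each of the $\log_2G$ scales, and the stopping rule needs one evaluation per computed set. Finally, Step (2) makes $|\mathcal H_J|\le20\ell\beta$ calls of size at most $N$, by (6) and (7). $\square$

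**Theorem 7.** *Algorithm* Cover$(E,k)$ *has cost $N^2\ell^{O(1)}\log G$ and returns a family $\mathcal Q$ with*

$$g(\mathcal Q)\le135\,\ell^2\beta N.$$

*Any fixed target is contained in a member of $\mathcal Q$, except with probability $O(\ell^5N\log G)\,2^{-\ell}$.*

PROOF: Lemma 6(b) gives $\sum_{R\in\mathcal R}\omega(R)^2\le N^2/2$. The cost bound follows from Lemma 6(c) by induction.

By Lemma 3(b), each set $C(A_K,2\omega)$ has $g$-value at most $\beta s_J+2N$. By (6) and (7), these sets together have value at most

$$\frac{5\ell N}{s_J}(\beta s_J+2N)\le45\,\ell\beta N.$$

The recursion has at most $\ell$ levels. The ground sets on any one of them have total weight at most $(1+1/\ell)^\ell N\le3N$. This proves the bound on $g(\mathcal Q)$.

Now fix a target $S$. The probability that $T$ misses $S$ in Step (0) is at most

$$\Big(1-\frac k{2N}\Big)^{2\ell N/k}\le2^{-\ell}.$$

Next consider a group whose set meets $S$ at the start of a stage. Call the stage *bad* for this group if, when carried out without stopping, it would not produce a superset of $S$. By Lemma 4 this has conditional probability at most $2^{-\ell}$. There are $O(\ell^4N\log G)$ pairs of a group and a stage. Suppose that $T$ initially contains some $t\in S$ and that no stage is bad. There are two cases.

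Suppose first that $S$ meets the final set $D$. Consider the retirement at which $D$ first meets $S$. Just before it, $S\cap D=\emptyset$, and the chosen set $Z^i$ meets $S$. The group is light, so the next stage was completed, and $S\subseteq Z^{i+1}$. Thus $S$ lies in the set $R=Z^{i+1}\setminus D$ added to $\mathcal R$. It is a target of the recursive call on $R$.

Suppose next that $S$ does not meet the final set $D$. By (3), the terminal $t$ passes the test in Step (1)(i) at every scale. It never belongs to a light group, since all terminals of such a group lie in $D$ after retirement. Hence $t\in A_K$ for some $K\in\mathcal H_J$ in Step (2). Put $C=C(A_K,2\omega)$. By (3) we have $h_1(C\cup S)\le h_1(C)+2\omega(S\setminus C)$, so maximality of $C$ gives $S\subseteq C$.

Following $S$ through at most $\ell$ nested calls gives the stated probability. $\square$

## 5. Dilworth Truncation

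We keep a vector $x\in\mathrm P(f)$ and try to raise it. The next lemma shows that a raise is safe outside a cover of certain stable sets.

**Lemma 8.** *Let $g$ be a nonnegative intersecting submodular function on $V$, and let $w\in\mathbb R^V_{\ge0}$. Let $\mathcal S$ minimize $\sum_{S\in\mathcal S}(g(S)-w(S))$ over all families of disjoint nonempty subsets of $V$. Then:*

- (a) *$g(S)-g(Y)\le w(S\setminus Y)$ whenever $Y\subseteq S\in\mathcal S$;*
- (b) *$w(Y\setminus\bigcup\mathcal S)\le g(Y)$ for every $Y\subseteq V$.*

PROOF: For (a), replace $S$ by $Y$, or delete $S$ if $Y=\emptyset$. For (b), let $Y\neq\emptyset$, and replace the members of $\mathcal S$ that meet $Y$ by their union with $Y$. By (2), the sum of the $g$-values increases by at most $g(Y)$. The sum of the $w$-values increases by $w(Y\setminus\bigcup\mathcal S)$. In both cases the assertion follows from the optimality of $\mathcal S$. $\square$

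Let $n'$ be the power of two with $n\le n'<2n$, and put $\Lambda=405\,\ell^4\beta$. In the following algorithm, powers of two may have negative exponents.

---

**Algorithm Truncate$(f)$**

**Input:** an intersecting submodular function $f:2^V\to\mathbb Z$ with $|f|\le M$.

**Output:** an optimal partition $\Pi$ of $V$.

---

**(0)** Put $x\leftarrow-M\chi_V$. Let $\Delta$ be the least power of two with $\Delta\ge(n+1)M$.

**(1)** Put $U\leftarrow V$, $\mathcal F\leftarrow\emptyset$, $\theta\leftarrow\Delta/n'$, and $g\leftarrow(f-x)/\theta$.

**(2)** While $U\ne\emptyset$, do (i) and (ii).

**(i)** Let $\delta$ be the power of two with $\Delta\le\delta|U|<2\Delta$. Put $w=(\delta/\theta)\chi_U$ and $\omega=\chi_V+w$. Let $\mathcal Q$ be the union of the outputs of Cover$(V,k)$ for all $k\in\{1,2,4,\dots\}$ with $k<2\omega(V)$. Put $U'=U\setminus\bigcup\mathcal Q$.

**(ii)** If $|U'|\ge|U|/2$, put $x\leftarrow x+\delta\chi_{U'}$ and go to (1). Otherwise put $\mathcal F\leftarrow\mathcal F\cup\mathcal Q$ and $U\leftarrow U'$.

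**(3)** Merge intersecting members of $\mathcal F$ until they form a partition $\Pi$ of $V$. If $\Lambda\Delta<1$, return $\Pi$. Otherwise put $\Delta\leftarrow\Delta/2$ and go to (1).

---

**Theorem 9.** *With probability at least $1-2^{-\ell/2}$, Algorithm* Truncate$(f)$ *returns an optimal partition of $V$ at cost $\tilde O(n^2L^2)$.*

PROOF: Initially $x\in\mathrm P(f)$. Suppose that this still holds at an execution of Step (2)(i). Then $g\ge0$. Since $x$ never decreases, $g\le(n+1)M/\theta$. As $\Delta\ge1/(2\Lambda)$, we may choose $G$ with $\log G=O(L)$.

The number $\delta/\theta$ is a power of two and is at least $n'/|U|\ge1$, so $\omega$ is integral. Moreover, $N=\omega(V)<n+2n'$. Hence $N<5n$ and $\theta N<3\Delta$. The hypotheses of Section 3 are thus satisfied.

Fix a family $\mathcal S$ as in Lemma 8. Since $w\le\omega$, each of its at most $n$ members is stable, and is therefore a target for one of the values of $k$. Call this execution *successful* if $\bigcup\mathcal S\subseteq\bigcup\mathcal Q$. In that case Lemma 8(b) gives

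$$\delta\chi_{U'}(Y)\le\theta\,w\big(Y\setminus\textstyle\bigcup\mathcal S\big)\le f(Y)-x(Y)\qquad(Y\subseteq V).$$

A raise in Step (2)(ii) then keeps $x$ in $\mathrm P(f)$, and it increases $x(V)$ by at least $\Delta/2$.

Assume that all executions are successful. Between two visits to Step (1), the loop has at most $\ell$ iterations, each using at most $\ell$ values of $k$. By (2) and Theorem 7, the partition in Step (3) satisfies

$$f(\Pi)-x(V)=\theta g(\Pi)\le\theta g(\mathcal F)\le\ell^2\cdot135\,\ell^2\beta\cdot\theta N\le\Lambda\Delta. \tag{11}$$

We also have $x(V)\le\hat f(V)\le f(\Pi)$. When $\Lambda\Delta<1$, integrality gives $f(\Pi)=\hat f(V)$.

By (11) and the initialization, $\hat f(V)-x(V)\le2\Lambda\Delta$ whenever a new value of $\Delta$ is introduced. Hence there are at most $4\Lambda$ raises for each of the $O(L)$ values of $\Delta$. Altogether Step (2)(i) is executed $L\ell^{O(1)}$ times, each time at cost $\tilde O(n^2L)$.

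By Theorem 7, the probability that one of these executions is the first unsuccessful one is at most $(nL\ell)^{O(1)}2^{-\ell}$. This is at most $2^{-\ell/2}$ when $c_0$ is large enough. $\square$

All numbers defining the SFM calls are dyadic rationals with $O(L)$ bits, as assumed in Section 2. We abort the algorithm if it exceeds the bounds just proved, so that they hold in every run.

The same proof applies, with $\ell$ unchanged, to a function on $n_0\le n$ elements whose values are bounded by $n^{O(1)}M$. The cost is then $\tilde O(n_0^2L^2)$.

## 6. Extreme Bases and the Principal Sequence

Call a nonempty set $S$ *inseparable* if $f(S)<f(\Pi)$ for every partition $\Pi$ of $S$ into at least two blocks. The following fact is known (cf. [20]), and we include its short proof.

**Lemma 10.** *Every nonempty $X\subseteq V$ has exactly one optimal partition $\Pi^*(X)$ whose blocks are all inseparable. It is the unique optimal partition with the most blocks, and every inseparable subset of $X$ lies in one of its blocks.*

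PROOF: An optimal partition with the most blocks has only inseparable blocks. Suppose that an inseparable set $S\subseteq X$ meets exactly the blocks $Q_1,\dots,Q_r$ of an optimal partition, where $r\ge2$. Adding these blocks to $S$ one at a time and using (1), we get

$$f(Q_1\cup\dots\cup Q_r)\le f(S)+\sum_{i=1}^r\big(f(Q_i)-f(Q_i\cap S)\big)<\sum_{i=1}^rf(Q_i).$$

This contradicts optimality. Hence $S$ lies in a block of every optimal partition. In particular, an optimal partition with inseparable blocks refines every optimal partition, which gives uniqueness. $\square$

We can compute $\Pi^*(X)$ by applying Truncate to the restriction of $(n+1)f-1$ to $X$. If a refinement of $\Pi^*(X)$ is known, we may first shrink each of its blocks to a single element. Lemma 10 also shows that if $X'$ is a union of blocks of $\Pi^*(X)$, then these blocks form $\Pi^*(X')$.

Let $\Pi^*_\mu$ denote the partition $\Pi^*(V)$ for the function $f-\mu$. A set that is inseparable for $f-\mu$ remains so when $\mu$ decreases. Hence $\Pi^*_\mu$ becomes finer as $\mu$ increases. The distinct partitions $\Pi^*_\mu$, with the values of $\mu$ at which they change, form the *principal sequence of partitions*. The first of these values is

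$$\min\Big\{\frac{f(\Pi)-f(V)}{|\Pi|-1}\ \Big|\ \Pi\text{ is a partition of }V,\ |\Pi|\ge2\Big\}.$$

We can now prove the main theorem.

**Theorem 11.** *Let $f$ be an integer-valued intersecting submodular function on $n$ elements, with a given bound $|f|\le M$, and let $L=\lceil\log_2nM\rceil$. There are randomized algorithms, correct with probability at least $1-n^{-2}$, for the following tasks.*

- (a) *Compute $\hat f(V)$, an optimal partition of $V$, and the extreme point of $\mathrm B(\hat f)$ for a given ordering. This takes $\tilde O(n^2L^2)$ evaluations and $\tilde O(n^3L^2)$ further arithmetic operations.*
- (b) *Compute the principal sequence of partitions. This takes $\tilde O(n^2L^3)$ evaluations and $\tilde O(n^3L^3)$ further arithmetic operations.*

PROOF: In both cases we compute a chain $\Pi_0,\dots,\Pi_m$ of partitions of $V$, each refining the next.

For (a), let $m=n$. Let $\Pi_i$ consist of the blocks of $\Pi^*(V_i)$ and the singletons outside $V_i$. This is a chain by Lemma 10. The partition $\Pi_0$ consists of singletons, and one application of Truncate gives $\Pi_n$. The chain yields all the values $\hat f(V_i)$, and hence the extreme point of Proposition 1.

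For (b), let $m=8Mn^2$, and put $\Pi_i=\Pi^*_{\mu_i}$ with $\mu_i=4M-i/n^2$. For a partition $\Pi$ of a set $S$ into $r\ge2$ blocks we have $|f(\Pi)-f(S)|\le3(r-1)M$. Hence $\Pi_0$ consists of singletons and $\Pi_m=\{V\}$.

The function $\mu\mapsto\min_\Pi(f(\Pi)-\mu|\Pi|)$ is concave and piecewise linear. Its breakpoints lie in $[-3M,3M]$ and have denominators less than $n$, so any two of them differ by more than $1/n^2$. Thus the interior of every linear piece contains some $\mu_i$. The partition $\Pi^*_\mu$ is constant on that interior and has the same value at its left endpoint, if there is one. So the chain contains the whole principal sequence, and the breakpoints are obtained by intersecting consecutive lines.

We compute either chain by bisection. Suppose that $\Pi_a$ and $\Pi_b$ are known, where $b\ge a+2$. If they are equal, all partitions between them are known too. Otherwise put $c=\lfloor(a+b)/2\rfloor$. Blocks common to $\Pi_a$ and $\Pi_b$ belong to $\Pi_c$. Consider any other block $Q$ of $\Pi_b$.

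- In case (a), the blocks of $\Pi_c$ inside $Q$ are those of $\Pi^*(Q\cap V_c)$, together with the singletons of $Q\setminus V_c$.
- In case (b), they are the blocks of $\Pi^*(Q)$ for the function $f-\mu_c$, which becomes integral after multiplication by $n^2$.

We find them by Truncate after shrinking the blocks of $\Pi_a$. If $Q$ consists of $r\ge2$ blocks of $\Pi_a$, this instance has at most $r\le2(r-1)$ elements. The instances for the interval $[a,b]$ thus have at most $2(|\Pi_a|-|\Pi_b|)$ elements in total.

Summing over the intervals at one depth of the bisection gives at most $2n$ elements. By the remark after Theorem 9, each depth has cost $\tilde O(n^2L^2)$. There are $O(\log n)$ depths in case (a) and $O(L)$ in case (b).

It remains to implement the SFM calls. For each call, run the algorithm of Proposition 2 independently $O(\ell)$ times and keep the best set; calls of bounded size are solved by enumeration. A call of size $s$ then uses $\tilde O(s^2)$ evaluations and fails with probability at most $2^{-\ell}$. It uses $\tilde O(ns^2)$ other operations, including those needed to form its function values. The remaining work consists of sampling, set operations, and vector additions, and is within a factor $\tilde O(n)$ of the cost bound.

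There are $O(nL)$ applications of Truncate and $(nL\ell)^{O(1)}$ SFM calls. For large enough $c_0$, the total failure probability is at most $n^{-2}$. $\square$

The exponent of $n$ in the number of evaluations cannot be lowered.

**Theorem 12.** *Suppose that a randomized algorithm computes $\hat f(V)$ with probability at least $2/3$ for every intersecting submodular function $f:2^V\to\mathbb Z$ with $|f|\le2n$. Then on some input its expected number of evaluations is at least $\frac13\binom n2$.*

PROOF: Put $f_0(X)=0$ if $|X|\le1$, and $f_0(X)=2n-|X|$ otherwise. For a two-element set $e$, let $f_e$ agree with $f_0$ except that $f_e(e)=-1$.

To verify (1) for these functions, it suffices to consider intersecting sets $X,Y$, neither of which contains the other. If $|X\cap Y|\ge2$, then $|X|,|Y|\ge3$. In this case $f_0$ satisfies (1) with equality, and passing to $f_e$ can only lower the right-hand side. If $|X\cap Y|=1$, the right-hand side equals $2n-|X|-|Y|+1$. The left-hand side equals this number if $X$ or $Y$ is the modified pair, and is larger otherwise.

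We have $\hat f_0(V)=0$ and $\hat f_e(V)=-1$. The runs on $f_0$ and $f_e$ agree until $e$ is evaluated. Hence the run on $f_0$ must evaluate each $e$ with probability at least $1/3$. Summing over $e$ proves the theorem. $\square$

The principal sequence gives an optimal partition at $\mu=0$, and hence gives $\hat f(V)$ after at most $n$ more evaluations. So it also requires $\Omega(n^2)$ evaluations. Adding $2n$ to the values of $f_0$ and $f_e$ on nonempty sets makes them submodular on all pairs. The lower bound therefore holds even for functions obtained by subtracting a constant from a submodular function.

## 7. Concluding Remarks

The reduction asks its SFM subroutine only for a minimizer. It never needs a convex combination of extreme bases, so an algorithm that supplies no such certificate, like that of [12], can be used. The bounds in Theorem 11 do require a subroutine with nearly quadratic oracle complexity.

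The algorithms are randomized and weakly polynomial, and the hidden powers of $\log(nL)$ are large. For the truncation, the classical bound of $\tilde O(n^3)$ evaluations remains better once $\log M$ substantially exceeds $\sqrt n$. We do not know whether nearly quadratic oracle complexity can be achieved deterministically or independently of $M$. Nor do we know whether it extends to finding a base of a crossing submodular function.
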